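# The Exact Complexity of Missing Answer Repairs for Semi-Positive Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** A missing answer repair is a set of insertions and deletions that places a given tuple in the answer to a query. For semi-positive datalog, Comer and Tannen showed that deciding whether there is a repair of size at most $k$, with $k$ in binary, is EXP-hard and in 2EXP. They left the exact complexity open. We determine it for every fixed database schema, in terms of the maximum arity $r$ of the schema. For $r\ge2$ the problem is NEXP-complete, and computing the size of a minimal repair is $\mathrm{FP}^{\mathrm{NEXP}}$-complete. For $r=1$ the problem is EXP-complete. For relational algebra, where the known bound was 2NEXP, it is NEXP-complete for $r\ge2$ and PSPACE-complete for $r=1$.

For $r\ge2$ and programs of size $n$, we further show that the worst-case size of a minimal repair is $2^{\Theta(n^{r-1})}$. Approximation ratio $2^{O(n^{r-1})}$ is achievable in exponential time, whereas ratio $2^{n^{r-1-\varepsilon}}$ is NEXP-hard for every $\varepsilon>0$. Under the Exponential Time Hypothesis, the polynomial that bounds the data complexity has worst-case degree $2^{\Theta(n^{r-1})}$. Queries may contain constants, and our lower bounds use them.

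## 1 Introduction

Suppose that a tuple $\bar a$ is absent from the answer to a query $Q$ on a database instance $\mathbf I$. A *repair* inserts and deletes facts so that $\bar a$ becomes an answer. Comer and Tannen [7] distinguish four problems: whether a repair exists ($\mathbf{MA}_{dec}$), whether one of size at most $k$ exists ($\mathbf{MA}_{bound}$), what the least size is ($\mathbf{MA}_{size}$), and how to construct a repair of that size ($\mathbf{MA}_{min}$). The query belongs to the input in *combined complexity* and is fixed in *data complexity*. The schema is always fixed, and $r$ denotes its maximum arity.

Their combined complexity classification leaves exponential gaps for its two most expressive languages, semi-positive datalog (**sp-Datalog**) and relational algebra (**RA**), and they ask for these gaps to be closed. We close them, and we also determine the size and approximability of minimal repairs for **sp-Datalog**.

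**Negation and new constants.** A repair may mention constants that occur nowhere in the input. A positive program gains little from this, because new constants can be merged. A negated atom prevents merging. If a program names $w$ constants, then the facts that relate a new constant to them form a string of $w^{r-1}$ bits, and negation lets the program read that string. The program can thus demand exponentially many new constants, each carrying a different string. This is the source of the exponent $r-1$ in our results.

**Contributions.** Table 1 lists our results on combined complexity. The main one is Theorem 4.8, which gives completeness results for all three open problems about **sp-Datalog** when $r\ge2$. Its lower bounds hold on the empty database, for Boolean programs with one negated atom and no inequalities.

| Query class | Arity | $\mathbf{MA}_{bound}$ | $\mathbf{MA}_{size}$ | $\mathbf{MA}_{min}$ |
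|---|---|---|---|---|
| **sp-Datalog**, from [7] | | EXP-hard, in 2EXP | F2EXP | F2EXP |
| **sp-Datalog** | $r\ge2$ | NEXP-compl. | $\mathrm{FP}^{\mathrm{NEXP}}$-compl. | MinNEXP-compl. |
| **sp-Datalog** | $r=1$ | EXP-compl. | FEXP | FEXP |
| **Datalog**$(\neq)$ | $r\ge1$ | EXP-compl. | FEXP | FEXP |
| **RA**, from [7] | | in 2NEXP | Uncomputable | Uncomputable |
| **RA** | $r\ge2$ | NEXP-compl. | as in [7] | as in [7] |
| **RA** | $r=1$ | PSPACE-compl. | FPSPACE | FPSPACE |

*Table 1. Combined complexity. MinNEXP is the class of exponential-time minimization problems of Definition 2.1.*

For $r\ge2$, the hardness survives very coarse approximation. A program of size $n$ never needs a repair with more than $2^{O(n^{r-1})}$ facts, whatever the database (Theorem 3.4), and this bound is tight (Corollary 4.6). It yields an exponential-time algorithm with ratio $2^{O(n^{r-1})}$. The exponent $r-1$ in this ratio cannot be lowered unless EXP = NEXP (Theorem 4.9).

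Table 2 concerns data complexity. Comer and Tannen prove that every fixed semi-positive program can be repaired in polynomial time. We bound the degree of the polynomial, and we give a matching lower bound under the Exponential Time Hypothesis (ETH). We also show that tractability is lost if some relations are read-only.

| Fixed query | From [7] | This paper |
|---|---|---|
| **sp-Datalog**, size $n$ | Polynomial time | Worst-case degree $2^{\Theta(n^{r-1})}$ (lower bound under ETH) |
| **sp-Datalog** with read-only relations | Not considered | $\mathbf{MA}_{bound}$ is NEXP-complete for some program |
| **RA** | Decidable or computable | $\mathbf{MA}_{bound}$ in NP, $\mathbf{MA}_{size}$ in $\mathrm{FP}^{\mathrm{NP}[\log]}$, $\mathbf{MA}_{min}$ in $\mathrm{FP}^{\mathrm{NP}}$ |

*Table 2. Data complexity, for $r\ge2$.*

**Related work.** Insertions into views defined by conjunctive queries and their unions are studied in [8, 19], and the dual problem of resilience in [12]. See [7] for a detailed comparison. Thapa and Staab [22] study interventions for stratified datalog, but over a given finite set of mutable facts. An exponential bound on repairs for **sp-Datalog**, with no explicit exponent, is derived in [7] from the satisfiability test of Levy et al. [18].

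Apart from [7], the closest work is that of Koopmann [15], who shows that size-restricted abduction with fresh individuals is NEXP-complete for the description logic $\mathcal{EL}_\bot$. He uses counters to force exponentially many individuals, and a budget that allows only one individual for each grid position. Lemma 4.7 uses the same budget idea. In his reduction the signature grows with the input, and hypotheses must be consistent and use only designated symbols. Here there is one fixed relation, and every update is permitted.

We borrow several other techniques. The instance in Theorem 3.4 satisfies a version of the extension axioms [11], for which explicit models appear in [5, 10]. The $\mathrm{FP}^{\mathrm{NEXP}}$ lower bound uses the census argument of [13]. The soundness analysis in Theorem 4.9 is the usual one for minimization versions of Label Cover [2, 16].

## 2 Preliminaries

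**Basic notation and definitions.** Let $\Sigma$ be a fixed finite schema of maximum arity $r\ge1$. Constants hidden in asymptotic notation may depend on $\Sigma$. For a set $D$ of constants, $\mathbf{Facts}(D)$ is the set of ground $\Sigma$-atoms over $D$. An *instance* is a finite set of facts, and $\mathbf{adom}$ denotes the constants that occur in a query or an instance.

The body of an **sp-Datalog** rule may contain extensional and intensional atoms, equalities, inequalities, and negated extensional atoms. **Datalog**$(\ne)$ is the fragment without negated extensional atoms. As in [7], programs may use constants, and equalities serve to place constants in rule heads. Rules are *safe*: each variable occurs in a positive relational atom of the body, or is linked by equalities to such a variable or to a constant.

The *size* $n$ of a query is its number of symbol occurrences. We write $N$ for the length of the whole input in bits. All our queries are *generic*, meaning that they commute with the permutations of constants that fix $\mathbf{adom}(Q)$ pointwise.

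We use the following standard facts [1, 9, 23].

- An **sp-Datalog** or **RA** query can be evaluated over $D\ge2$ constants in time $D^{\mathrm{poly}(n)}$, up to a factor polynomial in the input length.
- Evaluation is EXP-complete for datalog and PSPACE-complete for **RA**. Both lower bounds hold on a single unary relation with two elements.
- **RA** and first-order logic translate into each other in polynomial time. Here quantifiers range over the constants of the instance and the query.

**Complexity definitions.** Exponential time means time $2^{\mathrm{poly}(N)}$, and a prefix F marks a class of function problems. A *metric reduction* [17] computes a function in polynomial time with one call to another function. The following class is an exponential-time analogue of Krentel's optimization problems with logarithmically many output bits.

**Definition 2.1 (MinNEXP).** A problem in MinNEXP is given by a polynomial $p$ and a deterministic machine $V$. On an input $z$ and a *certificate* of $2^{p(|z|)}$ bits, $V$ runs in time exponential in $|z|$. It either rejects, or accepts with a natural number *value* below $2^{p(|z|)}$. The task is to find an accepted certificate of least value $\min_V(z)$, or to report that no certificate is accepted.

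A *reduction* between such problems maps inputs to inputs in polynomial time. It then converts any correct output for the image into a correct output for $z$, in time exponential in $|z|$ and polynomial in the length of the given output.

Binary search and prefix search solve every MinNEXP problem in $\mathrm{FEXP}^{\mathrm{NP}}$. A MinNEXP-hard problem is not in FEXP unless EXP = NEXP.

We rely on three known theorems.

**Theorem 2.2 ([20]; see [1, Section 17.4]).** *Consider finite structures over a fixed vocabulary that includes a successor relation $\mathit{Succ}$ on the universe and unary relations $\mathit{Min},\mathit{Max}$ marking its endpoints. Every polynomial-time property of such structures is defined by a constant-free Boolean semi-positive datalog program.*

**Theorem 2.3 ([3, Theorem 11.8], building on [4]).** *Every $L\in\mathrm{NEXP}$ has a randomized polynomial-time verifier that nonadaptively reads a constant number of bits of a proof. If $x\in L$, some proof is always accepted. If $x\notin L$, every proof is accepted with probability at most $1/2$.*

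**Theorem 2.4 (Parallel repetition [21]).** *For every $\delta>0$ and every $A$ there is $c>0$ with the following property. If a two-prover one-round game has at most $A$ possible answers and value at most $1-\delta$, then its $t$-fold parallel repetition has value at most $2^{-ct}$.*

## 3 Formalizing and Bounding Repairs

We recall the problems from [7], and then prove the two upper bounds on which our algorithms rest.

**Definition 3.1 (Repairs).** An *update* $\mathsf U$ changes $\mathbf I$ into an instance $\mathbf I_{\mathsf U}$ by finitely many insertions and deletions. Its size is that of the symmetric difference $\mathbf I\oplus\mathbf I_{\mathsf U}$. It is a *repair* for $\langle Q,\mathbf I,\bar a\rangle$ if $\bar a\in Q(\mathbf I_{\mathsf U})$. A repair of least size is *minimal*. We write $\mathrm{opt}(Q,\mathbf I,\bar a)$ for this size, which is $\infty$ if there is no repair.

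For a Boolean query on the empty instance we write $\mathrm{opt}(Q)$. This is the least number of facts in an instance that satisfies $Q$.

**Definition 3.2 (The repair problems).** Let $\mathcal L$ be a class of queries, and consider inputs $\langle Q,\mathbf I,\bar a\rangle$ with $Q\in\mathcal L$.

1. $\mathbf{MA}^{\mathcal L}_{bound}$ also receives $k$ in binary, and asks whether $\mathrm{opt}(Q,\mathbf I,\bar a)\le k$.
2. $\mathbf{MA}^{\mathcal L}_{size}$ asks for $\mathrm{opt}(Q,\mathbf I,\bar a)$.
3. $\mathbf{MA}^{\mathcal L}_{min}$ asks for a minimal repair, or a report that none exists.

A single query as superscript denotes the version in which that query is fixed.

**Preliminary complexity observations.** By genericity, every repair of size at most $k$ can be renamed so that it uses only $\mathbf{adom}(Q,\mathbf I)\cup\bar a$ and a chosen set of $rk$ new constants. We use this throughout.

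**Proposition 3.3.** *$\mathbf{MA}_{bound}^{\textbf{sp-Datalog}}$ and $\mathbf{MA}_{bound}^{\mathbf{RA}}$ are in NEXP.*

*Proof.* Guess an update of size at most $k\le2^N$ over the constants just described, and evaluate the query on the result. There are $2^{O(N)}$ constants, so evaluation takes time $(2^{O(N)})^{\mathrm{poly}(N)}=2^{\mathrm{poly}(N)}$. ∎

**Small repairs.** The next bound does not depend on the input database.

**Theorem 3.4.** *Let $P$ be an sp-Datalog program of size $n$. If $\langle P,\mathbf I,\bar a\rangle$ has a repair, then it has one of size at most $B(n)$, where*

1. *$B(n)=2^{O(n^{r-1})}$ if $r\ge2$;*
2. *$B(n)=O(n)$ if $r=1$;*
3. *$B(n)=O(n^r)$ if $P$ is in Datalog$(\ne)$.*

*In exponential time one can find such a repair or determine that no repair exists.*

*Proof.* Let $K=\mathbf{adom}(P)\cup\bar a$, so that $|K|\le2n$. Choose $n$ constants outside $K$ and call them *colors*. For a color $\gamma$, let $A_\gamma$ be the set of facts over $K$ and the colors in which $\gamma$ occurs. Then $|A_\gamma|\le|\Sigma|\,r\,(3n)^{r-1}$.

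Let $F$ contain one new constant, outside $K\cup\mathbf{adom}(\mathbf I)$, for each pair $(\gamma,\tau)$ with $\tau\subseteq A_\gamma$. Let $\mathrm{col}$ map $(\gamma,\tau)$ to $\gamma$ and fix $K$. We apply maps on constants to facts componentwise.

For $H\subseteq\mathbf{Facts}(K)$, define an instance $\mathbf M_H$ over $K\cup F$ as follows. Its facts over $K$ are those of $H$. Any other fact $\alpha$ belongs to $\mathbf M_H$ exactly when an odd number of the distinct constants $(\gamma,\tau)\in F$ occurring in $\alpha$ satisfy $\mathrm{col}(\alpha)\in\tau$.

**Claim 3.5.** *If $\bar a\in P(\mathbf J)$ and $H=\mathbf J\cap\mathbf{Facts}(K)$, then $\bar a\in P(\mathbf M_H)$.*

*Proof of claim.* For $D\supseteq K$, call $h:D\to K\cup F$ *faithful* if

- $h$ fixes $K$ pointwise;
- $h$ sends the elements of $D\setminus K$ to elements of $F$ with pairwise distinct colors; and
- $\alpha\in\mathbf J\iff h(\alpha)\in\mathbf M_H$ for all $\alpha\in\mathbf{Facts}(D)$.

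The identity on $K$ is faithful. So is the restriction of a faithful map to any set that contains $K$.

We first show that if $|D\setminus K|<n$, then a faithful $h$ extends to any $b\notin D$. Pick an unused color $\gamma$. Extend $\mathrm{col}\circ h$ by $b\mapsto\gamma$, obtaining an injective map $\hat h$. We will set $h(b)=(\gamma,\tau)$ for a suitable $\tau$. Let $\alpha$ be a fact over $D\cup\{b\}$ that contains $b$. Whether $h(\alpha)\in\mathbf M_H$ is determined by a sum modulo 2. One summand is the truth value of $\hat h(\alpha)\in\tau$, and the others do not depend on $\tau$. Distinct facts $\alpha$ have distinct images $\hat h(\alpha)\in A_\gamma$. Hence we can choose $\tau$ to give the required outcome for all of them.

Next we show, by induction on derivations, that if $P$ derives $S(\bar b)$ on $\mathbf J$ and $h$ is faithful on $K\cup\bar b$, then $P$ derives $S(h(\bar b))$ on $\mathbf M_H$. Let $g$ be the assignment used in the last rule of the derivation. Its range contains $\bar b$ and has at most $n$ elements, so $h$ extends faithfully to $K\cup\mathrm{rng}(g)$. The extension is injective and fixes the constants of $P$. Thus $h\circ g$ satisfies the equalities, inequalities and extensional literals of the rule. It satisfies the intensional atoms by the induction hypothesis, applied to restrictions of the extension. Taking $\bar b=\bar a$ and $h$ the identity on $K$ proves the claim. ◁

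The algorithm evaluates $P$ on $\mathbf M_H$ for each of the $2^{O(n^r)}$ sets $H$, which takes exponential time. If $\bar a$ is never an answer, then there is no repair, by the claim. Otherwise take a successful $H$ and put
$$\mathbf I'=(\mathbf I\setminus\mathbf{Facts}(K))\cup\mathbf M_H .$$
The facts of $\mathbf I'$ over $K\cup F$ are exactly those of $\mathbf M_H$. So every derivation on $\mathbf M_H$ remains valid on $\mathbf I'$, and $\bar a\in P(\mathbf I')$. Moreover $\mathbf I\oplus\mathbf I'\subseteq\mathbf{Facts}(K\cup F)$, and this set has size at most
$$|\Sigma|\,\bigl(2n+n\,2^{|\Sigma|r(3n)^{r-1}}\bigr)^r .$$
This proves (1) and (2).

For (3), let $F$ consist of $n$ new constants, and replace $\mathbf M_H$ by $\mathbf{Facts}(K\cup F)$. The same induction works with injective maps that fix $K$, because every positive extensional literal over $K\cup F$ now holds. ∎

## 4 Combined Complexity

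We begin with the cases in which Theorem 3.4 gives repairs of polynomial size. For $r\ge2$, we then translate exponentially large weighted covering problems into programs, in a way that determines the optimum exactly. Applying the translation to computation tableaux gives the completeness results. Applying it to two-prover games gives hardness of approximation. We finish with relational algebra.

**Theorem 4.1.** *Let $\mathcal L$ be Datalog$(\ne)$, or let $r=1$ and $\mathcal L$ be sp-Datalog. Then $\mathbf{MA}^{\mathcal L}_{min}$ and $\mathbf{MA}^{\mathcal L}_{size}$ are in FEXP, and $\mathbf{MA}^{\mathcal L}_{bound}$ is EXP-complete.*

*Proof.* By Theorem 3.4, it suffices to try updates of polynomial size over polynomially many constants. There are exponentially many of them, and each is checked in exponential time. For hardness, the case $k=0$ is query evaluation, as noted in [7]. ∎

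**Spelling words.** Assume from now on that $r\ge2$, unless stated otherwise, and fix $R\in\Sigma$ of arity $r$. The construction has two parameters, a bit string $z$ and an integer $m\ge1$.

Put $\lambda=2m+1$. Let $z'$ be a self-delimiting encoding, of linear length, of $z$ and the binary representation of $m$. Let $w$ be the least integer with $w\ge\max(2,|z'|)$ and $w^{r-1}\ge2\lambda$. Fix constants $C=\{c_1,\dots,c_w\}$. Name the first $2\lambda$ tuples of $C^{r-1}$, in lexicographic order,
$$\bar p_{1,0},\ \bar p_{1,1},\ \dots,\ \bar p_{\lambda,0},\ \bar p_{\lambda,1}.$$
A *word* is an element of $\{0,1\}^\lambda$. A constant $e$ *spells* the word $u$ in $\mathbf J$ if
$$R(e,\bar p_{s,u_s})\in\mathbf J\quad\text{and}\quad R(e,\bar p_{s,1-u_s})\notin\mathbf J\qquad\text{for all }1\le s\le\lambda .$$
Two properties follow directly.

- **(S1)** A constant $e$ spells at most one word. If it spells one, it accounts for $\lambda$ facts $R(e,\bar p)$ with $\bar p\in C^{r-1}$. Different constants account for different facts.
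- **(S2)** For any set of $M$ words, some instance with $\lambda M$ facts spells exactly those words. It uses one new constant for each word.

The *table rules* for $(z,m)$ define intensional relations by listing their tuples, as in
$$\mathit{Succ}(x,y)\leftarrow x=c_1,\ y=c_2 .$$
They list $\mathit{Pos}=C$, the successor relation $\mathit{Succ}$ on $C$, the sets $\mathit{Min}=\{c_1\}$, $\mathit{Max}=\{c_w\}$ and $Z=\{c_s: z'_s=1\}$, and the complements of these last three sets in $C$. Their total size is
$$O(w)=O\bigl(|z|+m^{1/(r-1)}\bigr).\tag{1}$$
We always add the following two rules. The second contains our one negated atom.
$$\begin{aligned}
\mathit{Row}(x)&\leftarrow R(x,\bar y)\\
R^-(x,\bar y)&\leftarrow \mathit{Row}(x),\ \mathit{Pos}(y_1),\dots,\mathit{Pos}(y_{r-1}),\ \neg R(x,\bar y)
\end{aligned}$$

**Lemma 4.2.** *Let $\Phi(z,m,u_1,\dots,u_d)$ be a condition on a fixed number of words that is decidable in time polynomial in $|z|+m$. There is a finite set of rules, independent of $z$ and $m$ and free of constants, negation and inequalities, which together with the rules above defines on every $\mathbf J$ the relation*
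$$\{(e_1,\dots,e_d):\text{each }e_i\text{ spells a word }u_i\text{ in }\mathbf J,\text{ and }\Phi(z,m,u_1,\dots,u_d)\}.$$

*Proof.* Every constant that spells a word lies in $\mathit{Row}$. For $\bar e\in\mathit{Row}^d$, consider the structure with universe $C$ and relations $\mathit{Succ},\mathit{Min},\mathit{Max},Z$ and
$$B_i=\{\bar p\in C^{r-1}:R(e_i,\bar p)\in\mathbf J\}\qquad(1\le i\le d).$$
From this structure we can recover $z$ and $m$, read off the words, and test $\Phi$, all in time polynomial in $w$. So Theorem 2.2 gives a fixed semi-positive program $\Pi$ that decides on this structure whether $\bar e$ belongs to the required relation.

Add new variables $x_1,\dots,x_d$ as extra arguments to every intensional atom of $\Pi$. To every rule body add $\mathit{Row}(x_i)$ for each $i$, and $\mathit{Pos}(y)$ for each original variable $y$. Replace $B_i(\bar y)$ by $R(x_i,\bar y)$, and $\neg B_i(\bar y)$ by $R^-(x_i,\bar y)$. For each value $\bar e$ of $\bar x$, the resulting rules run $\Pi$ on the structure for $\bar e$.

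It remains to remove the other negations. The complements of $\mathit{Min}$, $\mathit{Max}$ and $Z$ are tabulated. The order $<$ on $C$ is the transitive closure of $\mathit{Succ}$. On $C$, the inequality $y\ne y'$ means that $y<y'$ or $y'<y$. Likewise, $\neg\mathit{Succ}(y,y')$ means that $y'<y$, or $y'=y$, or $y<y''<y'$ for some $y''$. Positive rules define all of these. ∎

We call the relations provided by Lemma 4.2 *tests*.

**From covers to repairs.** We identify strings in $\{0,1\}^m$ with the integers $0,\dots,2^m-1$.

**Definition 4.3 (Cover systems).** A *cover system* consists of an integer $d\ge1$ and polynomial-time predicates $W(z,v,j)$ and $\Gamma(z,i,v_1,\dots,v_d)$. Given $(z,m)$, all arguments other than $z$ range over $\{0,1\}^m$.

The *weight* of $v$ is the number of $j$ with $W(z,v,j)$. An *item* is a string $v$ of positive weight. A set $X$ of items *satisfies* $i$ if $\Gamma(z,i,v_1,\dots,v_d)$ holds for some $v_1,\dots,v_d\in X$. It is a *cover* if it satisfies every $i$. We write $\mathrm{cov}(z,m)$ for the least total weight of a cover, or $\infty$ if there is none.

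We use two kinds of words. The *counter words* are $[i]=0\,i\,0^m$. The *copy words* of an item $v$ are the words $[v,j]=1\,v\,j$ for which $W(z,v,j)$ holds. Thus the weight of an item is its number of copy words. Let $X(\mathbf J)$ be the set of items all of whose copy words are spelled in $\mathbf J$.

**Lemma 4.4.** *Fix a cover system. In time polynomial in $|z|+m$ one can construct a Boolean program $P_{z,m}$ with the following properties.*

1. *It consists of the table rules and a fixed set of constant-free rules. It has one negated atom and no inequalities.*
2. *It is true in $\mathbf J$ if and only if all counter words are spelled in $\mathbf J$ and $X(\mathbf J)$ is a cover.*
3. *$\mathrm{opt}(P_{z,m})=\lambda\,(2^m+\mathrm{cov}(z,m))$. If $\mathbf J$ is a smallest instance satisfying $P_{z,m}$, then $X(\mathbf J)$ is a cover of least weight.*

*Proof.* Lemma 4.2 provides the following tests.

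- $\mathit{First}(x)$ and $\mathit{Last}(x)$ say that $x$ spells $[0]$ and $[2^m-1]$, respectively.
- $\mathit{Next}(x,x')$ says that $x$ and $x'$ spell $[i]$ and $[i+1]$ for some $i<2^m-1$.
- $\mathit{Pay}(y,x,y')$ says that $y$ spells a copy word of an item $v$, that $x$ spells a counter word $[j]$, and that $y'$ spells a word, which must be $[v,j]$ if $W(z,v,j)$ holds.
- $\mathit{Check}(x,y_1,\dots,y_d)$ says that $x$ spells a counter word $[i]$, and that $y_1,\dots,y_d$ spell copy words of items $v_1,\dots,v_d$ with $\Gamma(z,i,v_1,\dots,v_d)$.

Add these rules:
$$\begin{aligned}
\mathit{Paid}(y,x)&\leftarrow \mathit{First}(x),\ \mathit{Pay}(y,x,y')\\
\mathit{Paid}(y,x')&\leftarrow \mathit{Paid}(y,x),\ \mathit{Next}(x,x'),\ \mathit{Pay}(y,x',y')\\
\mathit{Own}(y)&\leftarrow \mathit{Paid}(y,x),\ \mathit{Last}(x)\\
\mathit{Sat}(x)&\leftarrow \mathit{Check}(x,y_1,\dots,y_d),\ \mathit{Own}(y_1),\dots,\mathit{Own}(y_d)\\
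\mathit{Run}(x)&\leftarrow \mathit{First}(x),\ \mathit{Sat}(x)\\
\mathit{Run}(x')&\leftarrow \mathit{Run}(x),\ \mathit{Next}(x,x'),\ \mathit{Sat}(x')\\
\mathbf{ans}&\leftarrow \mathit{Run}(x),\ \mathit{Last}(x)
\end{aligned}$$
Property (1) holds by construction.

For (2), recall that each constant spells at most one word. Induction on derivations therefore shows that $\mathit{Paid}(e,f)$ implies the following: $e$ spells a copy word of an item $v$, $f$ spells some $[j]$, and every copy word $[v,j']$ with $j'\le j$ is spelled. Hence $\mathit{Own}(e)$ implies $v\in X(\mathbf J)$. In the same way, $\mathit{Run}(f)$ implies that $f$ spells some $[i]$, and that for every $i'\le i$ the word $[i']$ is spelled and $X(\mathbf J)$ satisfies $i'$. This gives the forward direction.

Conversely, suppose that constants $f_0,\dots,f_{2^m-1}$ spell the counter words in order, and that $X(\mathbf J)$ is a cover. Let $e$ spell a copy word of some $v\in X(\mathbf J)$. We derive $\mathit{Paid}(e,f_j)$ for $j=0,1,\dots$ in turn. For $y'$ we take a constant spelling $[v,j]$ if $W(z,v,j)$ holds, and $e$ otherwise. This gives $\mathit{Own}(e)$. Since $X(\mathbf J)$ is a cover, we obtain every $\mathit{Sat}(f_i)$, then every $\mathit{Run}(f_i)$, and finally $\mathbf{ans}$.

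For (3), let $\mathbf J$ satisfy the program, and let $\omega$ be the weight of the cover $X(\mathbf J)$. Then $\mathbf J$ spells at least $2^m+\omega$ words, so $|\mathbf J|\ge\lambda(2^m+\omega)$ by (S1). Conversely, given a cover of weight $\omega$, apply (S2) to the counter words and the copy words of its items. The result satisfies the program and has $\lambda(2^m+\omega)$ facts. Both assertions follow. ∎

**Remark 4.5.** A stricter notion of safety requires every variable to occur in a positive relational atom. To meet it, take a new constant $g$, and add $R(x,g,\dots,g)$ to each table rule for each of its variables $x$. Then start from the instance $\{R(c,g,\dots,g):c\in C\}$ instead of the empty one. The new atoms can only make the program harder to satisfy, they hold as long as the initial facts are kept, and (S1) counts none of those facts. So the optimum is unchanged.

**Corollary 4.6.** *For $r\ge2$, the largest finite value of $\mathrm{opt}(P,\mathbf I,\bar a)$ over sp-Datalog programs of size at most $n$ is $2^{\Theta(n^{r-1})}$.*

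*Proof.* The upper bound is Theorem 3.4. For the lower bound, take a cover system with one item, of weight 1, in which $\Gamma$ is always true. Let $z$ be empty and $m=\lfloor\delta n^{r-1}\rfloor$. For a small constant $\delta>0$ and all large $n$, the program $P_{z,m}$ has size at most $n$, by (1). Its optimum is $\lambda(2^m+1)$. ∎

**The exact repair problems.** We now encode computations as covers.

**Lemma 4.7.** *For every MinNEXP problem $V$ there is a cover system, together with numbers $m$ (in unary) and $T$ (in binary) computable from $z$ in polynomial time, such that the following hold.*

1. *If $V$ accepts some certificate for $z$, then $\mathrm{cov}(z,m)=T^3+\min_V(z)<T^3+T$. An optimal certificate can be read off any cover of least weight.*
2. *Otherwise $\mathrm{cov}(z,m)\ge T^3+T$.*

*Proof.* We may assume that $V$ has one one-way infinite tape, which initially holds $z$, a separator, and the certificate. When it accepts with value $y$, it leaves exactly $y$ symbols $\star$ on the tape and parks its head on the first cell, which holds no $\star$. After halting it stays idle. Choose $T=2^h$, with $h\ge1$ polynomial in $|z|$, larger than the running time and the number of cells used. In particular, every value is below $T$.

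Consider $T\times T$ arrays over the finite alphabet $\Delta$ of tape symbols and state–symbol pairs. Such an array is the tableau of an accepting computation on $z$ exactly when every cell meets its local condition:

- A cell of the first row holds its prescribed initial symbol. At certificate positions either bit is allowed.
- A cell of a later row holds the symbol that $V$ determines from the at most three cells above it.
- The first cell of the last row, in addition, carries the accepting state.

Each condition involves its own cell and at most three others, and can be checked in time polynomial in $|z|$.

Put $m=2h+\lceil\log_2|\Delta|\rceil$ and $d=4$. The items encode pairs (cell, symbol). An item has weight $T+1$ if its cell is in the last row and its symbol is $\star$, and weight $T$ otherwise. We realize these weights by letting $W(z,v,j)$ say that $v$ encodes such a pair and that $j$ is less than its intended weight. The first $2h$ bits of $i$ name a cell. The predicate $\Gamma$ requires one item for each cell involved in the condition of that cell, with symbols that meet the condition. Spare arguments are ignored.

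Every cover has an item for each of the $T^2$ cells. The covers with exactly one item per cell are precisely the accepting tableaux, and a tableau with value $y$ has weight $T^3+y<T^3+T$. Any other cover has at least $T^2+1$ items, and hence weight at least $T^3+T$. Finally, the first row of a tableau contains its certificate. ∎

**Theorem 4.8.** *If $r\ge2$, then*

1. *$\mathbf{MA}^{\textbf{sp-Datalog}}_{bound}$ is NEXP-complete;*
2. *$\mathbf{MA}^{\textbf{sp-Datalog}}_{size}$ is $\mathrm{FP}^{\mathrm{NEXP}}$-complete under metric reductions;*
3. *$\mathbf{MA}^{\textbf{sp-Datalog}}_{min}$ is MinNEXP-complete, and in particular lies in $\mathrm{FEXP}^{\mathrm{NP}}$.*

*The lower bounds hold on the empty instance, for Boolean programs with constants, one negated atom and no inequalities.*

*Proof.* (1) Membership is Proposition 3.3. For hardness, let $L\in\mathrm{NEXP}$, and let $V$ accept the witnesses for $L$ with value 0. By Lemmas 4.4 and 4.7,
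$$z\in L\iff\mathrm{opt}(P_{z,m})\le\lambda(2^m+T^3).$$
The program and the binary representation of the bound are computable in polynomial time.

(2) The number $B(n)$ of Theorem 3.4 has polynomially many bits. Binary search on $[0,B(n)]$, with an oracle for (1), therefore finds the optimum or shows that it is infinite.

For hardness, let a polynomial-time machine $M$ compute a function $f$ into $\mathbb N$ using an oracle $A\in\mathrm{NEXP}$. Clock $M$ so that, with any oracle, its queries have length at most $p$ and its output is below $2^p$, where $p$ is polynomial in $|z|$. Define $V$ as follows. A certificate lists a set $Y\subseteq\{0,1\}^{\le p}$ and, for each member of $Y$, a witness that it belongs to $A$. If all the witnesses are valid, $V$ accepts with value
$$(2^{p+1}-|Y|)\,2^p+M^Y(z).$$
The sets $Y$ that occur in accepted certificates are exactly the subsets of $A\cap\{0,1\}^{\le p}$. Omitting a string adds $2^p$ to the first summand, which is more than any change in the second. So the minimum is attained at the full set, where $M^Y(z)=f(z)$. Lemmas 4.4 and 4.7 now give the metric reduction
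$$f(z)=\bigl(\mathrm{opt}(P_{z,m})/\lambda-2^m-T^3\bigr)\bmod 2^p .$$

(3) For membership, let a certificate encode an update of size at most $B(n)$. The machine accepts it if it is a repair, with its size as the value. This takes exponential time, as in Proposition 3.3. By Theorem 3.4, optimal certificates encode minimal repairs.

For hardness, map an input $z$ of $V$ to $P_{z,m}$. If there is no repair, or if the minimal repair has size at least $\lambda(2^m+T^3+T)$, report that no certificate is accepted. Otherwise let $\mathbf J$ be the repaired instance. Then $X(\mathbf J)$ is a cover of least weight by Lemma 4.4, and it yields an optimal certificate by Lemma 4.7. ∎

**Approximate repairs.** In Lemma 4.7, a few extra items may be enough to fake an accepting tableau. Two-prover games make cheating much more expensive.

**Theorem 4.9.** *Let $r\ge2$.*

1. *For sp-Datalog programs of size $n$, a repair within a factor $2^{O(n^{r-1})}$ of the minimum can be found in exponential time whenever a repair exists.*
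2. *For every $\varepsilon>0$ and $L\in\mathrm{NEXP}$, there is a polynomial-time map from strings $x$ to Boolean sp-Datalog programs $P$ and positive integers $k$ such that*
$$x\in L\ \Rightarrow\ \mathrm{opt}(P)\le k,\qquad x\notin L\ \Rightarrow\ \mathrm{opt}(P)>2^{N^{r-1-\varepsilon}}k .$$
*Here $N\ge n$ is the length of $P$ in bits.*

*Proof.* (1) Return the empty update if $\bar a\in P(\mathbf I)$. Otherwise the optimum is at least 1, and we return the repair of Theorem 3.4.

(2) We may assume $\varepsilon<1$. Take the verifier of Theorem 2.3. By repeating queries, assume that its number $q$ of queries is a power of two.

*The game.* Choose a random string $\rho$ for the verifier, and one of its $q$ queries uniformly at random. The first prover receives $\rho$ and assigns bits to all addresses read on $\rho$. The second prover receives the chosen address and returns one bit. They win if the assignment makes the verifier accept and agrees with that bit.

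If $x\in L$, this game has value 1. Suppose that $x\notin L$. A deterministic strategy for the second prover is a proof, which is rejected for at least half of all $\rho$. For such $\rho$, any accepting assignment differs from the proof at some queried address. So the value is at most $1-1/(2q)$. The number of answers is constant. By Theorem 2.4, the $t$-fold repetition has value at most $2^{-ct}$, where $c>0$ depends only on $L$.

*The cover system.* Let $z$ encode $x$ and the binary representation of $t$. Take $m=t\cdot\mathrm{poly}(|x|)$ large enough for two purposes. First, a string $j\in\{0,1\}^m$ supplies the random bits of the repeated game, with surplus bits ignored. Write $\sigma_1(j)$ and $\sigma_2(j)$ for the resulting questions. Second, each triple $(\beta,\sigma,\alpha)$, consisting of a prover $\beta\in\{1,2\}$, a question and an answer, has a unique $m$-bit code.

Let $W(z,v,j)$ hold when $v$ codes a triple $(\beta,\sigma,\alpha)$ with $\sigma=\sigma_\beta(j)$. Let $\Gamma(z,i,v_1,v_2)$ hold when $v_\beta$ codes $(\beta,\sigma_\beta(i),\alpha_\beta)$ for $\beta=1,2$, and the answers $\alpha_1,\alpha_2$ win on these questions.

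For a set $X$ of items, let $\ell_\beta(j)$ be the number of answers $\alpha$ with $(\beta,\sigma_\beta(j),\alpha)\in X$. Counting the pairs $(v,j)$ with $v\in X$ and $W(z,v,j)$ shows that $X$ has weight $\kappa\,2^m$, where
$$\kappa=\mathbb E_j[\ell_1(j)+\ell_2(j)].$$

*The gap.* Put $P=P_{z,m}$ and $k=3\lambda2^m$. If $x\in L$, a perfect strategy gives a cover with $\kappa=2$. Hence $\mathrm{opt}(P)\le k$ by Lemma 4.4.

Suppose that $x\notin L$, and let $X$ be any cover. Let each prover answer uniformly at random among the answers that $X$ lists for its question. For every $j$, at least one listed pair of answers wins. By the AM–GM inequality and Jensen's inequality,
$$2^{-ct}\ \ge\ \mathbb E_j\frac1{\ell_1(j)\,\ell_2(j)}\ \ge\ \mathbb E_j\frac4{(\ell_1(j)+\ell_2(j))^2}\ \ge\ \frac4{\kappa^2}.$$
Thus $\kappa\ge2\cdot2^{ct/2}$, and Lemma 4.4 gives $\mathrm{opt}(P)>\tfrac23\,2^{ct/2}\,k$.

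*The choice of $t$.* Let $s\ge\max(2,|x|)$, and fix a constant $a\ge1$ with $m=O(ts^a)$. Choose an integer $b\ge r$ with $(a+b)\varepsilon/(r-1)>a$, and put $t=s^b$. Then $|z|=O(s)$, so (1) gives $n=O(s^{(a+b)/(r-1)})$. Since $N=O(n\log n)$,
$$N^{r-1-\varepsilon}\ \le\ s^{\,a+b-(a+b)\varepsilon/(r-1)}\cdot\mathrm{polylog}(s)\ =\ o(t).$$
Take $s=\max(|x|,s_0)$ for a sufficiently large constant $s_0$. Then $\tfrac23\,2^{ct/2}\ge2^{N^{r-1-\varepsilon}}$ for every $x$, and the construction takes polynomial time. ∎

**Relational algebra.** The same encoding settles the bounded problem for **RA**.

**Theorem 4.10.** *$\mathbf{MA}^{\mathbf{RA}}_{bound}$ is NEXP-complete if $r\ge2$, and PSPACE-complete if $r=1$. For $r=1$, minimal repairs are computable in polynomial space.*

*Proof.* Let $r\ge2$. Membership is Proposition 3.3. For hardness, it suffices to construct in polynomial time a first-order sentence equivalent to $P_{z,m}$.

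Each test is computed by a polynomial-time constructible circuit whose inputs are the atoms $R(x,\bar p_{s,b})$, where $x$ is an argument of the test. To turn the circuit into a formula, existentially quantify a variable $g$ for each gate, and read $g=c_1$ as "the gate is true". Then assert that every gate is consistent with its inputs and that the output is true. Let $\mathit{Ctr}(x)$ be the test that $x$ spells a counter word, and put
$$\mathit{Own}'(y)\ :=\ \forall x\,\bigl(\mathit{Ctr}(x)\to\exists y'\,\mathit{Pay}(y,x,y')\bigr).$$
The condition in Lemma 4.4(2) is then the conjunction of
$$\exists x\,\mathit{First}(x),\qquad \forall x\,\bigl(\mathit{Ctr}(x)\to\mathit{Last}(x)\lor\exists x'\,\mathit{Next}(x,x')\bigr),$$
$$\forall x\,\Bigl(\mathit{Ctr}(x)\to\exists\bar y\,\bigl(\mathit{Check}(x,\bar y)\land\textstyle\bigwedge_{l\le d}\mathit{Own}'(y_l)\bigr)\Bigr).$$

Now let $r=1$. Hardness is the case $k=0$. For the upper bound, express the statement that $\bar a$ is an answer by a sentence of polynomial quantifier rank $q\ge1$. Suppose that a repair introduces more than $q$ constants outside $\mathbf{adom}(Q,\mathbf I)\cup\bar a$ that lie in exactly the same unary relations. Dropping one of them gives a smaller update. The two updated instances agree on all sentences of rank $q$, because in the $q$-round Ehrenfeucht–Fraïssé game the duplicator never runs out of constants of that kind. So a minimal repair introduces at most $2^{|\Sigma|}q$ new constants. All such updates can be enumerated and checked in polynomial space. ∎

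## 5 Data Complexity

In this section we determine the worst-case degree of the polynomial running time in the tractability theorem of [7]. We then consider read-only relations, and fixed queries of relational algebra.

We use ETH through the following consequence [14]: for some $\eta>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\eta\nu})$.

**Theorem 5.1.** *Let $r\ge2$.*

1. *For every sp-Datalog program $P$ of size $n$, the problem $\mathbf{MA}^P_{min}$ is solvable in time $O(N^D)$ with $D=2^{O(n^{r-1})}$.*
2. *Assume ETH. There is $\delta>0$ such that, for every sufficiently large $n$, some Boolean sp-Datalog program $P$ of size at most $n$ admits no $O(N^D)$-time algorithm for $\mathbf{MA}^P_{bound}$ with $D=2^{\delta n^{r-1}}$.*

*In both parts, the constant factor in $O(N^D)$ may depend on $P$.*

*Proof.* (1) By Theorem 3.4, it suffices to try $O(N^{rB(n)})$ updates. Each is checked in time $N^{\mathrm{poly}(n)}$.

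(2) We build a program whose repair problem detects cliques of size $\kappa=2^m$. Let $z$ be empty. We use the tests $\mathit{First}$, $\mathit{Last}$, $\mathit{Next}$ and $\mathit{Ctr}$, and a test $\mathit{Same}(x,y)$ saying that $x$ and $y$ spell the same counter word. Keep the rules for $\mathit{Run}$ and $\mathbf{ans}$ from Lemma 4.4, and define $\mathit{Sat}$ as follows:
$$\begin{aligned}
\mathit{Out}(x)&\leftarrow\mathit{Ctr}(x),\ x\ne c_1,\dots,x\ne c_w\\
\mathit{Adj}(x,y)&\leftarrow\mathit{Same}(x,y)\\
\mathit{Adj}(x,y)&\leftarrow\mathit{Out}(x),\ \mathit{Out}(y),\ R(x,y,\dots,y)\\
\mathit{Scan}(x,y)&\leftarrow\mathit{First}(y),\ \mathit{Adj}(x,y)\\
\mathit{Scan}(x,y')&\leftarrow\mathit{Scan}(x,y),\ \mathit{Next}(y,y'),\ \mathit{Adj}(x,y')\\
\mathit{Sat}(x)&\leftarrow\mathit{Scan}(x,y),\ \mathit{Last}(y)
\end{aligned}$$
The resulting program $P$ has size $O(m^{1/(r-1)})$. For an undirected graph $G$ whose vertices lie outside $C$, let $\mathbf I_G$ contain $R(e,e',\dots,e')$ for every ordered pair $(e,e')$ of adjacent vertices.

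**Claim 5.2.** *$P$ has a repair of size at most $\lambda\kappa$ on $\mathbf I_G$ if and only if $G$ has a clique of size $\kappa$.*

*Proof of claim.* Given a clique $e_0,\dots,e_{\kappa-1}$, insert for each $i$ the $\lambda$ facts that make $e_i$ spell $[i]$. Then $\mathit{Adj}(e_i,e_j)$ holds for all $i,j$, and $\mathbf{ans}$ follows.

Conversely, consider a repair of size at most $\lambda\kappa$. The rules for $\mathit{Run}$ and $\mathbf{ans}$ force all $\kappa$ counter words to be spelled. The instance $\mathbf I_G$ has no fact $R(e,\bar p)$ with $\bar p\in C^{r-1}$. So by (S1), the repair consists of exactly $\lambda\kappa$ insertions of this form, and each $[i]$ is spelled by a unique constant $e_i$. By uniqueness, the derivation of $\mathbf{ans}$ uses $\mathit{Sat}(e_i)$ for every $i$, and hence $\mathit{Adj}(e_i,e_j)$ for all $i,j$. For $i\ne j$, this means that $e_j\notin C$ and that $R(e_i,e_j,\dots,e_j)$ holds. Since $e_j\notin C$, that fact was not inserted. Thus $e_i$ and $e_j$ are adjacent in $G$. ◁

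We finish with the standard grouping argument for cliques (cf. [6]). Given a graph with $\nu$ vertices, split them into $\kappa$ groups of size at most $\lceil\nu/\kappa\rceil$. Let $G$ have a vertex for each proper 3-coloring of each group. Join colorings of different groups when their union is proper. Then $G$ has a $\kappa$-clique exactly when the original graph is 3-colorable.

For fixed $\kappa$, the instance $\mathbf I_G$ can be written down in time $9^{\nu/\kappa}\,\mathrm{poly}(\nu)=O(2^{4\nu/\kappa})$. An $O(N^D)$-time algorithm for $\mathbf{MA}^P_{bound}$ with $1\le D\le\eta\kappa/4$ would therefore decide 3-colorability in time $O(2^{\eta\nu})$, contrary to ETH.

Take $m=\lfloor2\delta n^{r-1}\rfloor$, with $\delta$ small enough that $P$ has size at most $n$ for all large $n$. For large $n$ we then have $2^{\delta n^{r-1}}\le\eta\kappa/4$, as required. ∎

The tractability theorem of [7] assumes that every relation may be updated. Suppose instead that some relations are *read-only*, like the exogenous relations used in the study of resilience [12].

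**Corollary 5.3.** *There is a fixed constant-free Boolean sp-Datalog program, over a schema with one updatable binary relation and finitely many read-only relations of arity at most two, for which the bounded repair problem is NEXP-complete in data complexity.*

*Proof.* Apply the reduction of Theorem 4.8(1), with $r=2$, to one NEXP-complete language. By Lemma 4.4(1), only the table rules of the resulting programs depend on the input. Remove those rules, and supply the tables as read-only relations of the database. The optimum is unchanged. Membership follows as in Proposition 3.3. ∎

Finally, fixed **RA** queries need not admit repairs of constant size [7]. They do admit repairs of linear size.

**Proposition 5.4.** *For every fixed RA query $Q$, the problem $\mathbf{MA}^Q_{bound}$ is in NP, $\mathbf{MA}^Q_{size}$ is in $\mathrm{FP}^{\mathrm{NP}[O(\log N)]}$, and $\mathbf{MA}^Q_{min}$ is in $\mathrm{FP}^{\mathrm{NP}}$.*

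*Proof.* The tuples of the arity of $Q$ form finitely many orbits under the permutations that fix $\mathbf{adom}(Q)$ pointwise. For each orbit that contains an answer of $Q$ on some instance, choose one such instance. Let $c_Q$ bound the sizes of the chosen instances.

If $\langle Q,\mathbf I,\bar a\rangle$ has a repair, then by genericity $\bar a\in Q(\mathbf J)$ for some $\mathbf J$ with $|\mathbf J|\le c_Q$. Replacing $\mathbf I$ by $\mathbf J$ costs at most $|\mathbf I|+c_Q$. So it suffices to guess an update of size at most $\min(k,|\mathbf I|+c_Q)$ and to evaluate $Q$ in polynomial time. Binary search gives the minimum size, and prefix search gives a minimal repair. ∎

The NP bound is attained by the negations of conjunctive queries whose resilience is NP-hard [7, 12].

## 6 Concluding Remarks and Future Work

For semi-positive datalog, deciding whether a repair exists is EXP-complete [7]. We have shown that bounding its size is NEXP-complete as soon as one atom of arity at least two may be negated. Over unary schemas, or with inequalities alone, the bounded problem stays in EXP. For $r\ge2$, the same exponent $r-1$ governs the size of minimal repairs, their approximability in exponential time (unless EXP = NEXP), and the degree of their data complexity (under ETH).

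Several questions remain. Theorem 4.9 identifies the exponent of the best approximation ratio, but it does not decide whether ratio $2^{\delta n^{r-1}}$ is NEXP-hard for some $\delta>0$. Our lower bounds use constants in the program, and we have not determined the corresponding exponents for constant-free programs. Finally, the gap in [7] between the upper and lower bounds on NP oracle calls for unions of conjunctive queries is not addressed here.
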